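# The Cost of Relabeling in Warm-Started Push-Relabel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davies, Vassilvitskii and Wang state that Push-Relabel with gap relabeling, seeded with a prediction of error $\eta$, runs in time $O(\eta n^2)$. Their proof counts push and relabel operations. We ask whether a data structure can perform these operations equally fast, and whether the bound can then be improved. We study the standard rule that pushes along the first admissible edge of a node's input list. Under this rule, two units of excess make the algorithm simulate an arbitrary sequential Boolean circuit. Assuming the combinatorial Boolean matrix multiplication hypothesis, no combinatorial implementation therefore runs in time $O(n^{3-\varepsilon})$, even when $\eta=2$. Global relabeling restores the bound $O(\eta n^2)$, but cannot improve it polynomially. Under the same rule and hypothesis, for $\eta=\Theta(n^\gamma)$ with $0<\gamma\le1$, no combinatorial implementation that reports its height changes runs in time $O(\eta n^{2-\varepsilon})$. This holds for every node selection rule and every schedule of global relabelings.

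## 1 Introduction

The Push-Relabel algorithm of Goldberg and Tarjan [11] underlies many practical maximum flow codes. Applications often solve a sequence of similar instances, so it is natural to start each computation from a predicted flow. For augmenting path methods, the running time is then the number of edges $m$ times the prediction error [8, 13].

Davies, Vassilvitskii and Wang [9] brought this idea to Push-Relabel. Their central subroutine takes a pre-flow with $\eta$ units of excess on an $n$-node network, computes heights by breadth-first search, and runs Push-Relabel with gap relabeling. Their Theorem 2 gives its running time as $O(\eta n^2)$. For constant error on a dense network, this would be linear in the input size.

The proof correctly bounds the number of operations. However, a relabel takes a minimum over a node's residual neighbors, and a push needs an admissible edge. The usual implementation spends $O(nm)$ time on these searches. One might hope that an accurate prediction makes them easy, since little excess is in motion. We show that already with two units of excess, they can be made to detect triangles in an arbitrary graph. We then determine how much global relabeling can help.

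### 1.1 Preliminaries

**Flows and predictions.** A network has source $s$, sink $t$ and integral capacities. As in [9], each edge gives a forward and a backward edge, and these are *residual* when their remaining capacity is positive. Our predictions are integral pre-flows with no residual $s$–$t$ path. The error $\eta$ of such a prediction is its total excess. The convention in [9] that every node is reachable from $s$ can be met by adding edges of capacity zero, which we omit.

**Push-Relabel.** We write GapPR for Algorithm 2 of [9]. Initially the height $h(v)$ is the residual distance from $v$ to $t$, or $n$ if there is no such path. A residual edge $(v,w)$ is *admissible* if $h(v)=h(w)+1$. The main loop selects a node $v\ne t$ with excess and with $h(v)<n$, and performs one of two operations.

- If $v$ has an admissible edge, it *pushes* as much excess along that edge as the edge allows.
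- Otherwise $v$ is *relabeled* to one more than the least height of a residual neighbor.

If some positive height is unoccupied, all nodes above this *gap* are raised to $n$. Heights are always *valid*: $h(v)\le h(w)+1$ on every residual edge $(v,w)$. Excess that remains after the main loop is returned to $s$.

In *list-order* GapPR, the input orders the forward and backward edges leaving each node, and a push uses the first admissible one. This is the current-edge rule of [11]. The rule for selecting $v$ is arbitrary.

A *global relabeling* resets all heights to residual distances, as in the initialization. It is not part of GapPR, but it is used in the experiments of [9]. When we allow it, it may occur between any two operations.

**Implementations.** The *log* of an execution lists its relabels in order, with their new heights, and lists all heights after each global relabeling. An *implementation* is any algorithm that outputs the log of a legal execution. It may use any data structure and need not list pushes. A program that stores heights explicitly can write its log with constant-factor overhead.

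**Hardness hypothesis.** The *combinatorial BMM hypothesis* says that no combinatorial algorithm multiplies Boolean $\nu\times\nu$ matrices in time $O(\nu^{3-\varepsilon})$ for any $\varepsilon>0$. By [16], it is equivalent to the same statement for detecting a triangle in a $\nu$-vertex graph. "Combinatorial" has its usual informal meaning, which excludes fast matrix multiplication. Our reductions are explicit and do not depend on this notion.

### 1.2 Technical contribution

Our first result concerns GapPR without global relabeling. It applies even to an algorithm that computes the final flow without carrying out the execution.

**Theorem 1.** *Suppose an algorithm with nondecreasing running time $\tau(n)$ does either of the following.*

1. *It computes the flow returned by list-order GapPR on all inputs with error $2$.*
2. *It implements list-order GapPR on all inputs with error $2$ whose prediction is within $\ell_1$-distance $3$ of a maximum flow.*

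*Then triangles in $\nu$-vertex graphs can be detected in time $O(\nu^2+\tau(O(\nu)))$. In particular, under the combinatorial BMM hypothesis, no such combinatorial algorithm runs in time $O(n^{3-\varepsilon})$ for any $\varepsilon>0$.*

Achieving $O(\eta n^2)$ here would give triangle detection in time $O(\nu^2)$, which is not known even with fast matrix multiplication.

With $\eta-1$ global relabelings, the main loop can be run in time $O(\eta m)\subseteq O(\eta n^2)$ (Proposition 2). Our second result shows that this is essentially optimal in terms of $\eta$ and $n$, and that half as many global relabelings give no polynomial gain over $n^3$.

**Theorem 2.** *Assume the combinatorial BMM hypothesis. Fix $0<\gamma\le1$ and $\varepsilon>0$, and consider inputs with error $\eta=\Theta(n^\gamma)$. No combinatorial implementation of list-order GapPR with global relabeling, whatever its selection rule and schedule,*

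- *(a) runs in time $O(\eta n^{2-\varepsilon})$, or*
- *(b) runs in time $O(n^{3-\varepsilon})$ and performs at most $(\eta-1)/2$ global relabelings.*

Both theorems come from one network. The excess travels through it as a single packet, which makes the selection rule irrelevant. In each *round*, the packet leaves a root, raises other nodes by two, and returns. The order in which nodes rise evaluates a circuit of NOR gates. Nodes that lag behind store bits for the next round. Heights can grow to $\Theta(n)$, so there is room for $\Theta(n)$ rounds.

A global relabeling can interrupt a round and erase the stored bits. We arrange for the packet to retrace its path after any interruption. The packet also drops one unit at regular intervals, and the flow left by these units acts as a clock. The new distances reveal this clock to the circuit, which then jumps to the next part of its program.

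### 1.3 Related work

Cheriyan and Maheshwari [4] give tight worst-case examples for the number of pushes under several selection rules. Such examples do not address the cost of finding an operation. Our networks force at most $O(n^2)$ operations on the packet, and their difficulty lies entirely in that cost. On the algorithmic side, Cheriyan, Hagerup and Mehlhorn [3] speed up the search for current edges by a logarithmic factor on dense networks. Gap and global relabeling are studied experimentally in [5]. Maximum flow itself can be solved in almost-linear time [2], so our bounds concern this algorithm and not the problem.

Encoding computation in a greedy search order goes back to the P-completeness of lexicographic depth-first search [14] and of the lexicographically first maximal independent set [6]. Disser and Skutella [10] encode hard problems in executions of the simplex and successive shortest path algorithms. Here the same $O(n)$ nodes must be reused for $\Theta(n)$ steps, with bounded excess and in spite of interruptions. One auxiliary gadget, in Theorem 2(a), is the reduction of Roditty and Zwick [15] from Boolean products to decremental distances.

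Combinatorial triangle detection is currently known in time $\nu^3/2^{\Omega(\sqrt{\log\nu})}$ [7]. Our circuits can also simulate nondeterministic automata. We draw no conclusion from this, since the NFA Acceptance hypothesis [1] has been refuted [12].

## 2 Gap Relabeling Push-Relabel: Operations versus Time

We first show that the direct implementation misses the bound $O(\eta n^2)$. This needs no hypothesis and no list order.

**Proposition 1.** *There are inputs with error $2$ on which every execution of GapPR performs $\Omega(n^2)$ relabels at nodes with $\Omega(n)$ residual edges. Relabeling by scanning these edges takes time $\Omega(n^3)$.*

*Proof.* Take a complete digraph on $k\ge3$ nodes, one of them $r$, with capacities $(k+2)^2$. Add a path $z_{k+2},\dots,z_0=t$ of capacity $2$, and unit edges $(r,t)$ and $(r,z_k)$. The prediction saturates an edge $(s,r)$ of capacity $2$ and is zero elsewhere.

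The first push saturates $(r,t)$. While the other unit is in the clique, $h(r)\le k+1$. As long as no clique edge is saturated, any two clique heights differ by at most one, so all are at most $k+2$. Each push lowers the unit by one, so it makes at most $1+k(k+2)$ pushes in the clique. Hence no clique edge ever saturates. The path prevents gaps.

The unit can leave only when $h(r)=k+1$, at which point all clique heights are at least $k$. They start at most $2$, and a relabel adds at most $2$. Each clique node is therefore relabeled at least $(k-2)/2$ times. ∎

A simple data structure handles this example, which is why Theorem 1 is needed. The upper bound is the augmenting path argument of [8, 13], expressed in pushes.

**Proposition 2.** *With a suitable selection rule and at most $\eta-1$ global relabelings, the main loop of list-order GapPR runs in time $O(\eta m)$ for $\eta\ge1$.*

*Proof.* Suppose heights are exact distances. Push from any node with excess and height below $n$, then from the head of that push, and so on. Each head has an admissible edge, because the earlier pushes used higher nodes. At least one unit reaches $t$ in time $O(m)$. If excess remains, perform a global relabeling and repeat. There are at most $\eta$ such phases. ∎

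## 3 Simulating Circuits with Push-Relabel

A *sequential circuit* consists of *gates* and *registers*, joined by *wires*. The gates are ordered. Each gate computes the NOR of some registers and earlier gates. In one *step*, all gates are evaluated, and then each register takes the OR of the gates wired to it. An empty OR is $0$. Unbounded fan-in AND, OR and NOT can be built with constant-factor overhead.

### 3.1 Building the network

Fix integers $\eta\ge2$ and $R\ge3$, and put $H_k=2kR+2$. Let $C$ be a circuit with distinguished *clock registers* $\kappa_0,\dots,\kappa_\eta$ that have no incoming wires.

The *core* of the network has nodes $r,a,b$ and two nodes $x_g,y_g$ for each gate or register $g$. We write $u_k$ for $x_{\kappa_k}$. Every core edge has capacity $\eta+1$, and the core edges are:

- $(r,a)$ and $(r,b)$;
- $(r,x_g)$ and $(x_g,y_g)$ for every $g$;
- $(a,y_g)$ for every register $g$, and $(b,y_g)$ for every gate $g$;
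- a *wire edge* $(y_g,x_{g'})$ for every wire from $g$ to $g'$;
- the *support edges* $(a,r)$, $(b,r)$ and $(y_g,a)$ for every $g$.

Outside the core is a path $z_{H_\eta},\dots,z_1,z_0=t$ of capacity $\eta+1$, called the *spine*. For $0\le k<\eta$, *exit $k$* is a unit edge from $u_k$ to $z_{H_k-2}$. Finally, $(s,r)$ has capacity $\eta$. The prediction saturates this edge and is zero elsewhere, so its error is $\eta$.

We call the backward edge of a non-support core edge a *return*. A return is residual only while the original edge carries flow. The lists begin as follows, and all other edges come afterwards.

| Node | List |
|---|---|
| $r$ | $a$; the $x_g$ of gates, in order; the $x_g$ of registers; $b$ |
| $a$ | return to $r$; the $y_g$ of registers; support |
| $b$ | the $y_g$ of gates; return to $r$; support |
| $x_g$ | returns of wire edges; $y_g$; return to $r$; the exit, if any |
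| $y_g$, $g$ a gate | return to $x_g$; return to $b$; wire edges; support |
| $y_g$, $g$ a register | return to $x_g$; wire edges; return to $a$; support |
| $z_i$, $i\ge1$ | $z_{i-1}$ |

The next two lemmas describe the execution for as long as the core contains excess. They show that this excess stays at a single node, and we call it the *packet*. They also show that the exits saturate in order, that no core edge saturates, and that core heights are at most $H_{\eta-1}+3\le H_\eta$.

It follows that $h(z_i)=i$ throughout and that the gap rule never applies. Units that pass an exit walk down the spine without affecting the packet. The selection rule only decides how their pushes are interleaved with those of the packet. The edge from $r$ back to $s$ plays no role, since $h(s)=n$ is too large.

### 3.2 One round

**Definition 1.** For even $H$, the execution is *at rest at $H$* if the following hold.

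1. The packet is at $r$, with $h(r)=H$ and $h(a)=h(b)=H+1$.
2. Every $x_g$ has height $H+1$ or $H+3$. In the second case it is *late*.
3. For a gate, $h(y_g)=H+2$. For a register, $h(y_g)$ is $H$ or $H+2$, and we say that the register *holds* $1$ or $0$, respectively.
4. Exit $k$ is saturated exactly when $H_k\le H$. The only flow in the core is one unit on $(r,u_k)$ for each saturated exit $k$.

From rest at $H-2$, the node $r$ has no admissible edge and is relabeled to $H$. We call the operations from this relabel until the next rest *round $H$*. A gate $g$ *fires* in this round if the packet moves from $x_g$ to $y_g$.

**Lemma 1.** *Start at rest at $H-2$, and suppose no global relabeling intervenes. Unless its last unit takes an exit, the packet comes to rest at $H$ with no late nodes. Moreover:*

1. *If no node was late at the start, the round performs one step of $C$, and the gates that fire are those with value $1$.*
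2. *Afterwards, $\kappa_j$ holds $1$ exactly when $u_j$ was late at the start.*
3. *If $H=H_k$, exit $k$ is saturated during the round, after all gates have been evaluated.*

*Proof.* After $r$ is relabeled, $a$, $b$ and the non-late $x_g$ have height $H-1$. The late $x_g$ have height $H+1$. Every $y_g$ has height $H$, except that registers holding $1$ have height $H-2$.

Suppose the packet is at $y_g$ with height $H$, and a wire edge leads to $x_{g'}$ with height $H-1$. When the packet takes this edge, it finds only two residual edges at $x_{g'}$. They lead to $y_g$ and $y_{g'}$, both of which will have height $H$ whenever this occurs. So $x_{g'}$ is relabeled to $H+1$, and the packet takes the return, which is listed first. We call this a *write* to $g'$. It leaves the flow unchanged.

The list of $r$ divides the round into three stages.

*Reading the registers.* The packet moves to $a$ and visits, in turn, each register node $y_g$ of height $H-2$. This node has no admissible edge and is relabeled to $H$. Its wire edges precede the return to $a$. The packet therefore writes to every out-neighbor $g'$ whose $x_{g'}$ still has height $H-1$, and then returns. All these $g'$ are gates.

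When no such register remains, every $y_g$ has height $H$. The node $a$ is relabeled to $H+1$, and the packet returns to $r$.

*Evaluating.* The packet considers each $x_g$ in list order. If $x_g$ was late or $g$ has been written to, then $x_g$ has height $H+1$ and is skipped. Otherwise the packet moves to $x_g$, relabels it to $H+1$, and moves on to $y_g$.

At $y_g$, it writes to every out-neighbor $g'$ whose $x_{g'}$ still has height $H-1$. There are none if $g$ is a register, since the gates come first. All residual neighbors of $y_g$ now have height $H+1$. So $y_g$ is relabeled to $H+2$, and the packet returns through $x_g$ to $r$.

Exits change this stage in only one way. If $H<H_k$, the head of exit $k$ has height at least $H$. This exit is not admissible when $h(u_k)=H-1$, and the return to $r$ precedes it when $h(u_k)=H+1$. If $H=H_k$, validity shows that $u_k$ is not late. No wire enters $\kappa_k$, so the packet reaches $u_k$ at height $H-1$. It drops one unit through the exit and continues as above, leaving one unit of flow on $(r,u_k)$.

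*Sweeping.* The packet moves to $b$ and relabels it to $H+1$. It visits each gate node $y_g$ that still has height $H$. All $x$-nodes now have height $H+1$, so this node is relabeled to $H+2$ and the packet returns to $b$. Finally the packet returns to $r$.

This is rest at $H$ with no late nodes. A gate fired exactly when it was neither late nor written to. If no node was late, this means that no register feeding it held $1$ and no gate feeding it fired. A register ends at height $H$ exactly when it was late or was written to by a gate that fired. These two facts give claims 1 and 2, and the discussion of exits gives claim 3. ∎

Firing is visible in the log. Once the gates of round $H$ have been evaluated, gate $g$ fired exactly when $y_g$ was relabeled to $H+2$ before any relabel of $b$ to $H+1$.

### 3.3 Recovering from a global relabeling

During a round, the core flow consists of the units on $(r,u_j)$ for saturated exits $j$, together with the packet's own flow along a path from $r$. We call this path the *trail*. It is an initial segment of a path of one of the forms

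$$(r,a,y_g,x_{g'}),\qquad (r,x_g,y_g,x_{g'}),\qquad (r,b,y_g).$$

Here $g'\neq g$, and $g'$ is not a clock register. In the first form, $g$ is a register and $g'$ is a gate. In the second form, the last edge occurs only if $g$ is a gate.

**Lemma 2.** *Suppose a global relabeling occurs while the core flow has this form, and let $k$ be the first unsaturated exit. If no further global relabeling intervenes, the packet drops one unit through exit $k$ without starting a new round. If excess remains, it then comes to rest at $H_k$. In that state $u_j$ is not late for $j\le k$, and $u_j$ is late for all $j>k$ with at most one exception. The core flow keeps the above form throughout.*

*Proof.* Put $H=H_k$. We claim that the new heights are:

- $h(u_k)=H-1$, $h(r)=H$ and $h(a)=h(b)=H+1$;
- for $x_g\ne u_k$, $h(x_g)=H+1$ if $(r,x_g)$ carries flow, and $h(x_g)=H+3$ otherwise;
- $h(y_g)=H+2$, except that $h(y_{\kappa_k})=H$ if the trail is $(r,u_k,y_{\kappa_k})$.

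These heights are valid together with $h(z_i)=i$. To check this, note three facts. Only $r$ and the exceptional $y_{\kappa_k}$ have residual edges to $u_k$. An $x$-node has a residual edge to $r$ only if its edge from $r$ carries flow. The heads of later exits have height at least $H+4$.

Each core node also has an admissible edge. The node $u_k$ uses its exit, and $r$ uses its edge to $u_k$. The nodes $a$, $b$ and the ordinary $y_g$ use their supports. The exceptional $y_{\kappa_k}$ uses its return. Every other $x_g$ uses its return to $r$ or its edge to $y_g$. Valid heights in which every node has an admissible edge are the distances, which proves the claim.

The packet now retraces its trail:

- At $x_{g'}$, the return of the wire edge is listed first and is admissible.
- At a node $y_g$ entered from $x_g$ or $b$, the corresponding return is the first residual edge and is admissible.
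- At a node $y_g$ entered from $a$, the wire edges lead to height $H+3$, so the return to $a$ is taken.
- At $a$, at $b$, or at $x_g\neq u_k$ entered from $r$, the first admissible edge is the return to $r$.

From $r$, the only admissible edge leads to $u_k$. If the trail passes through $u_k$, the packet stops retracing there. In either case it drops a unit through exit $k$.

If excess remains, $u_k$ is relabeled to $H+1$. In the exceptional case, the packet visits $y_{\kappa_k}$, relabels it to $H+2$, and comes back. It then returns to $r$ and is at rest at $H$.

For $j<k$ the edge $(r,u_j)$ carries flow, so $u_j$ is not late, and neither is $u_k$. For $j>k$, the node $u_j$ is late unless it was the first node after $r$ on the interrupted trail. ∎

The initialization is the case $k=0$ with an empty trail. Lemmas 1 and 2 therefore describe every execution, under every schedule of global relabelings.

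### 3.4 Keeping a program counter

For $1\le k<\eta$, *epoch $k$* runs from the saturation of exit $k-1$ to the saturation of exit $k$. It is *quiet* if it contains no global relabeling. The time before exit $0$ saturates is epoch $0$, which we regard as not quiet. The log identifies the quiet epochs, because a global relabeling in epoch $k$ sets $h(r)=H_k$.

In a quiet epoch $k$, the gates are evaluated in each of the rounds $H_{k-1}+2i$ for $1\le i\le R$. We call this the epoch's $i$-th round.

We give $C$ *counter registers* $\pi_1,\dots,\pi_{(\eta+1)R}$, updated as follows.

- If all clock registers hold $0$, each $\pi_p$ takes the value of $\pi_{p-1}$, and $\pi_1$ takes $0$.
- Otherwise let $j$ be least such that $\kappa_j$ holds $1$. Then $\pi_{jR+3}$ takes $1$ and all other counter registers take $0$.

A chain of prefix ORs finds $j$, so this needs $O(\eta R)$ gates and wires. For $1\le j\le\eta$, *block $j$* consists of the positions $jR+3,\dots,jR+R$.

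**Lemma 3.** *Every quiet epoch $k$ executes a block $j\in\{k,k+1\}$. That is, for $3\le i\le R$, its $i$-th round starts with no late nodes, with all clock registers holding $0$, and with $\pi_{jR+i}$ the only counter register holding $1$.*

*Proof.* Suppose epoch $k-1$ is not quiet, and apply Lemma 2 to its last global relabeling. At rest at $H_{k-1}$, the least $j$ for which $u_j$ is late is $k$ or $k+1$. By Lemma 1, after the first round no node is late, and $\kappa_j$ is the first clock register holding $1$. The second round is thus a step of $C$. It sets the counter to $jR+3$ and clears the clock registers. Each later round advances the counter by one.

If epoch $k-1$ is quiet, then by induction it executes a block $j'\in\{k-1,k\}$. The counter keeps advancing, so epoch $k$ executes block $j'+1$. ∎

### 3.5 From circuits to triangles

Let $\Gamma$ be a simple graph on $\nu$ vertices, and write $N(w)$ for the neighborhood of $w$. Assign at most one vertex to each block position. Let $\mathrm{sel}_v$ be the OR of the counter registers whose positions are assigned $v$, and add the gates

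$$A_w=\bigvee_{v\in N(w)}\mathrm{sel}_v,\qquad B_w=\bigvee_{v\in N(w)}A_v,\qquad \mathrm{tri}=\bigvee_w (A_w\wedge B_w).$$

When the counter is at a position assigned $v$, the gate $\mathrm{tri}$ is $1$ exactly when $v$ lies in a triangle. We say that this round *tests* $v$. The log shows both the vertex and the answer.

Whenever $\eta R=O(\nu)$, the network has $n=\Theta(\nu)$ nodes and can be built in time $O(\nu^2)$.

*Proof of Theorem 1.* Take $\eta=2$ and $R=\nu+2$, and let each block list all vertices. Epoch $1$ is quiet, so by Lemma 3 it tests every vertex.

For part 2, delete exit $1$. This changes neither the initial heights nor any operation before the gates of round $H_1$ have been evaluated. The log therefore still decides whether $\Gamma$ has a triangle. One unit on the path $(s,r,u_0,t)$ is now a maximum flow, and its $\ell_1$-distance from the prediction is $3$.

For part 1, keep exit $1$. Add a register $\mathrm{acc}$ and a gate $o=\mathrm{acc}\vee\mathrm{tri}$. The register takes $0$ if some clock register holds $1$, and takes the value of $o$ otherwise. It is cleared in the second round. Hence $o$ fires in round $H_1$ exactly when $\Gamma$ has a triangle.

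Add a unit edge $e$ from $y_o$ to $z_{H_1-1}$, listed just after the wire edges of $y_o$. It does not change the initial heights. In a round $H<H_1$, its head has height at least $H+1$, so it does not affect the relabel of $y_o$. It can be admissible only after that relabel, when an admissible return precedes it.

In round $H_1$, if $o$ fires, the last unit leaves through $e$. Otherwise it leaves through exit $1$, before the sweep. Both units then reach $t$. The returned flow is therefore positive on $e$ exactly when $\Gamma$ has a triangle. ∎

An implementation can choose which blocks to interrupt. The following observation deals with this.

**Claim 1.** *Suppose a procedure receives a task in each of $\eta$ slots and solves the tasks in at least $\eta/8$ slots of its choice. Then $O(\log\eta)$ calls solve any set of at most $\eta$ tasks.*

*Proof.* If $w\le\eta$ tasks remain, assign them to the slots cyclically. Each occupies at most $\lceil\eta/w\rceil\le2\eta/w$ slots, so the call solves at least $w/16$ of them. ∎

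*Proof of Theorem 2.* Put $\eta=\lceil\nu^\gamma\rceil+1$.

**(b)** Take $R=\lceil\nu/\eta\rceil+2$, and split the vertices into $\eta$ groups of size at most $R-2$. A task is to test one group, and the slots are the blocks.

With at most $(\eta-1)/2$ global relabelings, at least $(\eta-1)/2$ epochs are quiet. By Lemma 3, at most two of them execute the same block. So at least $(\eta-1)/4\ge\eta/8$ distinct blocks are executed. By Claim 1, $O(\log\eta)$ runs test all vertices. The total time is $O((\nu^2+\nu^{3-\varepsilon})\log\nu)$, contradicting the hypothesis.

**(a)** Take $R=3$, so that block $k$ tests a single vertex $v_k$. We make global relabelings perform tests as well, following [15].

Add nodes $p_v$ and $q_v$ for every vertex $v$ of $\Gamma$, with these unit edges:

- $(p_v,r)$ and $(q_v,a)$ for every $v$;
- $(p_v,u_k)$ whenever $1\le k<\eta$ and $v\in N(v_k)$;
- $(q_w,p_v)$ whenever $v\in N(w)$.

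No residual edge enters the new nodes from the old ones. They never receive flow and do not affect the old distances.

Consider a global relabeling in epoch $k$, and put $H=H_k$. By the proof of Lemma 2, $u_k$ has height $H-1$ and every other $u_j$ has height at least $H+1$. Thus $h(p_v)=H$ if $v\in N(v_k)$, and $h(p_v)=H+1$ otherwise. Consequently $h(q_w)=H+1$ if $w$ has a neighbor in $N(v_k)$, and $h(q_w)=H+2$ otherwise. These heights lie within the range of the spine, so the gap rule still never applies.

The vertex $v_k$ lies in a triangle exactly when some $w\in N(v_k)$ has $h(q_w)=H+1$. This can be read from the log.

Every epoch $k\ge1$, quiet or not, now tests $v_k$ or $v_{k+1}$. One run therefore solves at least $(\eta-1)/2\ge\eta/8$ slots. Split the vertices into $\lceil\nu/\eta\rceil$ batches of size at most $\eta$, and apply Claim 1 to each batch. The total time is

$$O\!\left(\frac{\nu}{\eta}\,\log\nu\,\bigl(\nu^2+\eta\nu^{2-\varepsilon}\bigr)\right)=O\bigl((\nu^{3-\gamma}+\nu^{3-\varepsilon})\log\nu\bigr),$$

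again contradicting the hypothesis. ∎

For constant error, the threshold is exact. Fix $\eta\ge2$, take $R=\nu+2$, and let every block list all vertices. With at most $\eta-2$ global relabelings, some epoch is quiet and tests them all. Under the hypothesis, a combinatorial list-order implementation with this budget cannot run in time $O(n^{3-\varepsilon})$. With one more global relabeling, Proposition 2 completes the main loop in linear time.

## 4 Conclusions

The bound $O(\eta n^2)$ for warm-started Push-Relabel is correct as a count of operations. For combinatorial list-order implementations, and under the combinatorial BMM hypothesis, gap relabeling alone cannot turn it into a running time. Global relabeling can, and the resulting bound is optimal up to subpolynomial factors for $\eta=\Theta(n^\gamma)$, $0<\gamma\le1$.

Two restrictions remain. Our reductions choose the edge lists, so they leave open whether an implementation that is free to choose among admissible edges can be faster. They also do not exclude subcubic implementations based on fast matrix multiplication. Any such list-order implementation of GapPR would have to evaluate dense sequential circuits, where each step may depend on the previous one.

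## References

[1] K. Bringmann, A. Grønlund, M. Künnemann and K. G. Larsen. The NFA Acceptance hypothesis: non-combinatorial and dynamic lower bounds. ITCS 2024; arXiv:2311.10204.

[2] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022.

[3] J. Cheriyan, T. Hagerup and K. Mehlhorn. An $o(n^3)$-time maximum-flow algorithm. *SIAM J. Comput.* 25, 1996.

[4] J. Cheriyan and S. N. Maheshwari. Analysis of preflow push algorithms for maximum network flow. *SIAM J. Comput.* 18, 1989.

[5] B. V. Cherkassky and A. V. Goldberg. On implementing the push-relabel method for the maximum flow problem. *Algorithmica* 19, 1997.

[6] S. A. Cook. A taxonomy of problems with fast parallel algorithms. *Information and Control* 64, 1985.

[7] P. Cui, Y. Liu and D. P. Woodruff. Combinatorial Boolean matrix multiplication in $n^3/2^{\Omega(\sqrt{\log n})}$ time. arXiv:2611.06717, 2026.

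[8] S. Davies, B. Moseley, S. Vassilvitskii and Y. Wang. Predictive flows for faster Ford-Fulkerson. ICML 2023.

[9] S. Davies, S. Vassilvitskii and Y. Wang. Warm-starting Push-Relabel. arXiv:2405.18568, 2024.

[10] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. SODA 2015.

[11] A. V. Goldberg and R. E. Tarjan. A new approach to the maximum-flow problem. *J. ACM* 35, 1988.

[12] A note on NFA acceptance. arXiv:2612.28350, 2026.

[13] A. Polak and M. Zub. Learning-augmented maximum flow. arXiv:2207.12911, 2022.

[14] J. H. Reif. Depth-first search is inherently sequential. *Inform. Process. Lett.* 20, 1985.

[15] L. Roditty and U. Zwick. On dynamic shortest paths problems. *Algorithmica* 61, 2011.

[16] V. Vassilevska Williams and R. Williams. Subcubic equivalences between path, matrix, and triangle problems. *J. ACM* 65, 2018.
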